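# Competitive on-line learning with a state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential decision making in which each decision changes the state of the decision maker, as in paging and metrical task systems. The data, losses, and transitions form an arbitrary individual sequence, no mixing is assumed, and the decision maker can change his state at a fixed price. He competes with randomized decision rules whose log-odds range over a benchmark class. We find the minimax regret, to within logarithmic factors, for every uniformly bounded class and every number $S\ge2$ of states. It is determined by the sequential fat-shattering dimension of the class and by the ability of an $S$-state automaton to detect the bias of a coin. For the unit ball of the Sobolev space on the real line, the regret over $N$ rounds is $N^{1/2+o(1)}$ if $S=o(\ln N/\ln\ln N)$, is $S^{1/5}N^{7/10+o(1)}$ if $\ln N\ll S\le N^{1/4}$, and has order $N^{3/4}$ for larger $S$. If the ball contains the probabilities rather than the log-odds, two states already raise the regret to $N^{5/6+o(1)}$.

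## 1 Introduction

In competitive on-line learning a decision maker tries to perform almost as well as the best rule in a benchmark class, whatever sequence he is shown. Vovk [21] used defensive forecasting (see [17] for a recent survey) to achieve this for infinite-dimensional classes. For the standard loss functions, he obtained regret $O(\sqrt N)$ against any rule whose exposure lies in a reproducing kernel Hilbert space (RKHS) with a bounded kernel. For the absolute loss the exposure is essentially the rule's probability of decision 1, and for the log loss it is the log-odds. Rakhlin, Sridharan, and Tewari [18] later found the minimax regret under the absolute loss for every class, to within logarithmic factors.

These results are meant for a decision maker who is, in the terminology of [21], "small": nothing he does has consequences beyond the current round. Often he is not. An evicted page stays out of the cache, and a server stays where it was sent. A benchmark rule must then be evaluated along its own trajectory, and two rules that nearly agree at each step can drift far apart.

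Earlier work deals with this in three ways. The first is to take a finite or countable benchmark class [6, 13]. The second is to assume that all rules forget their initial state at a uniform rate [1, 11]. The third is to bound the regret through the sequential complexity of the resulting history-dependent losses [4, 14], which leaves that complexity to be evaluated. We are not aware of matching upper and lower bounds for infinite-dimensional classes whose rules need not forget.

This paper gives such bounds. For the unit ball of the Sobolev space used in [21], the minimax regret is as follows, up to factors $N^{o(1)}$. Only the first row was known.

| Number of states | Log-odds in the ball | Probabilities in the ball |
|---|---|---|
| $S=1$ | $N^{1/2}$ | $N^{1/2}$ |
| $2\le S=o(\ln N/\ln\ln N)$ | $N^{1/2}$ | $N^{5/6}$ |
| $\ln N\ll S\le N^{1/4}$ | $S^{1/5}N^{7/10}$ | $N^{5/6}$ |
| $N^{1/4}\le S\le N^{O(1)}$ | $N^{3/4}$ | $N^{5/6}$ |

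The middle column comes from an equivalence between regret and the *coin problem*, that of testing the bias of a coin with finite memory [15]. Brody and Verbin [8] and Steinberger [19] showed that a fixed number of states can amplify a bias only polylogarithmically in the number $m$ of tosses. Braverman, Garg, and Zamir [7] showed that bias $m^{-1/3}$ is the threshold between logarithmically and polynomially many states. Those discoveries are theirs. We need versions of them that are uniform in all parameters, and we give full proofs.

The main result is stated in §2 and illustrated in §3. The intuition is explained in §4, the coin problem is treated in §5, and the proofs are completed in §6. In §7 we turn Vovk's algorithm into an explicit strategy that is optimal when there are many states. Open problems are listed in §8.

## 2 Main result

There are states $1,\dots,S$, actions $0,\dots,K-1$, and $N$ rounds, where $S,K,N\ge2$. We also fix a data space $\mathbf X$ and a price $\Delta\ge0$. Decision Maker starts in state 1.

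> FOR $n=1,\dots,N$:
> - Reality announces data $x_n(s,a)\in\mathbf X$ for all states $s$ and actions $a\ne0$.
> - Decision Maker either stays where he is or pays $\Delta$ to *jump* to any state. Let $s_n$ be the resulting state. He chooses an action $a_n$.
> - Reality announces losses $\lambda_n(s,a)\in[0,1]$ and transition probabilities $Q_n(\cdot\mid s,a)$ for all $s,a$.
> - Decision Maker loses $\lambda_n(s_n,a_n)$ and moves to a state drawn from $Q_n(\cdot\mid s_n,a_n)$.
>
> END FOR.

Decision Maker may randomize. Reality's moves are arbitrary but fixed in advance. Some means of recovery, such as jumps, is needed because otherwise one action can lead into a trap.

The *benchmark class* is a non-empty set $\mathcal F$ of functions $f:\mathbf X\to[-B,B]$, where $B\ge1$. The *decision rule* $f$ starts in state 1 and never jumps. In state $s$ at round $n$ it gives the *score* $f(x_n(s,a))$ to each action $a\ne0$ and the score 0 to action 0. It then chooses an action with probability proportional to the exponential of its score. For $K=2$, therefore, $f$ is the log-odds of action 1.

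Let $\mathrm{Loss}(f)$ be the expected cumulative loss of this rule. The *minimax regret* $R$ is the infimum of the numbers $r$ for which some strategy has expected cumulative loss, including payments for jumps, at most $\mathrm{Loss}(f)+r$ for all $f\in\mathcal F$ and all moves of Reality.

The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line. We put $L:=\ln(BKSN)$.

### Trees and coins

Consider a complete binary tree of depth $d$ whose internal vertices are labelled by pairs $(x,t)\in\mathbf X\times\mathbb R$. It is *$\epsilon$-shattered* by $\mathcal F$ if for each leaf there is $f\in\mathcal F$ such that $f(x)\le t$ at every left turn on the way to that leaf and $f(x)\ge t+\epsilon$ at every right turn. Let $\epsilon_d$ be the supremum of the $\epsilon\ge0$ for which such a tree exists. The non-increasing sequence $\epsilon_d$ is the inverse of the sequential fat-shattering dimension of [18].

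An *automaton* starts in a fixed state, reads $m$ independent tosses of a coin, and accepts or rejects according to its final state. Its transitions may be randomized and may depend on time. A coin has *bias* $\beta$ if its probability of heads is $(1+\beta)/2$. For $\epsilon\in[0,1]$ define
$$
\alpha(S,m,\epsilon):=\max\bigl(\mathbb P_{\epsilon}(\text{accept})-\mathbb P_{-\epsilon}(\text{accept})\bigr),
$$
where the subscript is the bias and the maximum is over automata with $S$ states. For $\epsilon>1$ set $\alpha(S,m,\epsilon):=1$.

### The theorems

**Theorem 1.** *Let*
$$
G:=\max_{1\le d\le N}\ \alpha\bigl(S,\lceil N/d\rceil,\epsilon_d\bigr)\sqrt{Nd}.\tag{1}
$$
*For every benchmark class,*
$$
R\le C(1+\Delta)\,(G+1)\sqrt L\,\ln N .
$$
*If $K=2$, then also $R\ge c\,e^{-B}G$, even when $\Delta=0$.*

The next result evaluates $\alpha$.

**Theorem 2.** *For all $S\ge2$, $m\ge1$, and $\epsilon\ge0$,*
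$$
\alpha(S,m,\epsilon)\le\epsilon\,(14\ln m+4)^{S-1},\tag{2}
$$
$$
\alpha(S,m,\epsilon)\le2\epsilon\min\bigl\{(Sm)^{1/3},m^{1/2}\bigr\}.\tag{3}
$$
*If integers $u\ge1$, $w\ge4$, $r\ge0$ satisfy $2u+1+r(2w+1)\le S$ and $u^2w^{3r}\le m$, then*
$$
\alpha(S,m,\epsilon)\ge\tfrac18\min\bigl\{1,\ \epsilon u(w/2)^r\bigr\}.\tag{4}
$$

The same function governs the *episodic* protocol. Here $N=TH$ with $H\ge2$, jumps are forbidden, and everybody is returned to state 1 after each $H$ rounds.

**Theorem 3.** *In the episodic protocol both bounds of Theorem 1 hold, with the factor $1+\Delta$ omitted and with $G$ replaced by*
$$
G_{\rm ep}:=H\max_{1\le d\le T}\alpha(S,H,\epsilon_d)\sqrt{Td}.
$$

## 3 Examples

In asymptotic statements $N\to\infty$, the number $S$ may depend on $N$, and $\Delta$ is fixed. We take $K=2$ except in the last subsection.

### Few states and many states

If $S=o(\ln N/\ln\ln N)$, then (2) and the trivial bound $\alpha\ge\min\{1,\epsilon\}$ give
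$$
G=N^{o(1)}\max_{d\le N}\epsilon_d\sqrt{Nd}.\tag{5}
$$
Up to the factor $N^{o(1)}$, this is the regret without a state.

Now suppose $S/\ln N\to\infty$. For $m\le N$ apply (4) with
$$
u=\lfloor\min\{S/6,\sqrt m\}\rfloor,\qquad 
w=\Bigl\lfloor\min\Bigl\{\frac{S}{6\ln N},\ln N\Bigr\}\Bigr\rfloor,\qquad 
r=\Bigl\lfloor\frac{\ln(m/u^2)}{3\ln w}\Bigr\rfloor .
$$
These values are admissible for large $N$. Since $w\to\infty$, we have $u(w/2)^r\ge(um)^{1/3}/(w2^r)=(um)^{1/3}N^{-o(1)}$. Thus (4) matches the smaller of (3) and 1, and
$$
G=N^{o(1)}\max_{d\le N}\min\bigl\{\sqrt{Nd},\ \ \epsilon_dS^{1/3}N^{5/6}d^{1/6},\ \ \epsilon_dN\bigr\}.\tag{6}
$$

### Log-odds in an RKHS

Let $\mathcal F$ be the unit ball of an RKHS whose kernel satisfies $\mathbf K(x,x)\le1$. Follow a random path in an $\epsilon$-shattered tree, with independent signs $y_i=\pm1$ marking the turns. Shattering gives
$$
d\epsilon/2\le\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^d y_if(x_i)=\mathbb E\Bigl\|\sum_{i=1}^d y_i\mathbf K(x_i,\cdot)\Bigr\|\le\sqrt d,
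$$
and so $\epsilon_d\le2/\sqrt d$.

Let $\mathcal W$ be the Sobolev space on $\mathbb R$ with $\|f\|^2=\int f^2+\int(f')^2$. Its kernel is $\frac12e^{-|x-x'|}$. A tent function of height $h$ and base 2 has squared norm $8h^2/3$. Signed sums of $d$ disjoint tents of height
$$
h:=\sqrt{3/(8d)}\tag{7}
$$
therefore lie in the unit ball, and so $\epsilon_d\asymp d^{-1/2}$.

**Corollary 1.** *Let $\mathcal F$ be the unit ball of $\mathcal W$.*

1. *If $S=o(\ln N/\ln\ln N)$, then $R=N^{1/2+o(1)}$. For fixed $S$, $R=O\bigl(\sqrt N(\ln N)^{S+1/2}\bigr)$.*
2. *If $S/\ln N\to\infty$ and $S\le N^{1/4}$, then $R=S^{1/5}N^{7/10+o(1)}$.*
3. *If $S\ge N^{1/4}$, then $R\asymp N^{3/4}$.*

**Proof.** Part 1 follows from Theorem 1, (2), and (5). In part 2 the maximum in (6) is attained, up to a constant factor, at $d\asymp(SN)^{2/5}$. For the lower bound in part 3 take $d=\lceil\sqrt N\rceil$ and use (4) with $r=0$ and $u\asymp N^{1/4}$. The upper bound in part 3 is Proposition 2 in §7. ∎

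For the same class and $T\ge H$, Theorems 2 and 3 show how the regret depends on the length of an episode. The ratio $G_{\rm ep}/(H\sqrt T)$ is polylogarithmic in $H$ for fixed $S$. It equals $H^{o(1)}\min\{(SH)^{1/3},H^{1/2}\}$ when $H\to\infty$ and $S/\ln H\to\infty$.

### Probabilities in an RKHS

For comparison, let the rules be the functions $D:\mathbb R\to[0,1]$ in the unit ball of $\mathcal W$, where $D$ chooses action 1 with probability $D(x_n(s,1))$.

**Proposition 1.** *For these rules and every $S\ge2$,*
$$
cN^{5/6}\le R\le C(1+\Delta)N^{5/6}\sqrt{\ln(SN)}\,\ln N .
$$

The proof is at the end of §6. So the two parametrizations, which have the same rate for a small decision maker, are separated by one bit of memory.

### Lipschitz log-odds

For the 1-Lipschitz functions $[0,1]^p\to[-1,1]$ we have $\epsilon_d\asymp d^{-1/p}$. Disjoint tents give the lower bound. The upper bound holds because a shattered tree provides $2^d$ functions that are $\epsilon$-separated in the uniform norm, whereas the metric entropy is $O(\epsilon^{-p})$ [16]. Substituting into (5) and (6) gives the following.

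**Corollary 2.** *For this class, $R=N^{\max\{1/2,\,1-1/p\}+o(1)}$ if $S=o(\ln N/\ln\ln N)$. If $p\le6$, $S/\ln N\to\infty$, and $S\le N$, then*
$$
R=N^{o(1)}\min\bigl\{N^{1/2}(SN)^{p/(2p+6)},\ N^{(p+1)/(p+2)}\bigr\}.
$$

### Task systems and paging

Take a metrical task system with a metric $\rho\le1$ and service costs $c_n(a)\in[0,1]$. The actions are the states, action $a$ leads to state $a$, and $\lambda_n(s,a)=(\rho(s,a)+c_n(a))/2$. A jump followed by a move can be replaced by a single move, so we may take $\Delta=1/2$.

In paging with $k$ slots and $P$ pages, the state is the content of the cache. The action is the slot to be vacated on a fault, and $\Delta=k$. The data may describe the whole cache and all past requests. Theorem 1 and (3) give regret
$$
O\bigl(kN^{3/4}\sqrt{k\ln P+\ln N}\,\ln N\bigr)
$$
against the unit ball of any RKHS with $\mathbf K(x,x)\le1$. Our lower bounds concern the general protocol, and a particular system may be easier.

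## 4 Idea of the proof of Theorem 1

Shattering a tree of depth $d$ means that the best rule, chosen with hindsight, carries $d$ bits about the future. Each bit is visible only as a bias of size $\epsilon_d$ in the rule's actions. Without a state this is worth about $\epsilon_d\sqrt{Nd}$. With a state, Reality can spend about $N/d$ rounds feeding the actions into an automaton. This amplifies the bias to $\alpha(S,N/d,\epsilon_d)$ and explains (1).

For the upper bound we follow the general procedure proposed in [21]: first solve the problem with the true probabilities known, and then remove them. We remove them by the minimax theorem, as in [2, 9].

Two facts make the first step work. First, any two rules with close scores can be simulated by one automaton reading two different coins, so $\alpha$ bounds the drift between them. Second, amplification and information compete for the same time. When a rule is described with about $d$ bits, we can afford to record its state $d$ times as well, and errors then accumulate for only $N/d$ rounds. We therefore chain over the accuracy of the scores and the length of time blocks simultaneously.

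## 5 The coin problem

We write $\mathrm{TV}$ for total variation distance, which is half the $\ell_1$ distance.

The function $\alpha$ is non-decreasing in each argument, since an automaton can ignore states, ignore tosses, or add noise. It also satisfies
$$
\min\{1,\epsilon\}\le\alpha(S,m,\epsilon)\le m\epsilon,\qquad 
\alpha(S,m+m',\epsilon)\le\alpha(S,m,\epsilon)+\alpha(S,m',\epsilon).\tag{8}
$$
For the first inequality, remember one toss. For the last, change the coin first in the initial $m$ tosses and then in the rest. The middle inequality follows from the last one and $\alpha(S,1,\epsilon)\le\epsilon$.

**Lemma 1.** *Suppose two processes have the same initial distribution and transition probabilities, and choose actions using scores that differ by at most $\epsilon$ for every round, state, and action. During the first $m$ rounds, their state distributions are within $\alpha(S,m,\epsilon)$ in total variation, and their state–action distributions are within $2\alpha(S,m,\epsilon)$. Moreover,*
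$$
\alpha(S,m,t\epsilon)\le6t\,\alpha(S,m,\epsilon),\qquad t\ge1.\tag{9}
$$

**Proof.** We may assume $0<\epsilon<1$ and, by convexity, that the initial state is fixed. Let $p,p'$ be the two action distributions at some round and state. Their ratio lies between $e^{-2\epsilon}$ and $e^{2\epsilon}$, so $|p'-p|\le(p+p')\tanh\epsilon\le\epsilon(p+p')$ coordinatewise. Hence
$$
q^\pm:=\frac{p+p'}2\pm\frac{p'-p}{2\epsilon}
$$
are probability vectors.

Consider the automaton that draws an action from $q^+$ on heads and from $q^-$ on tails, and then makes the given transition. At bias $-\epsilon$ it reproduces the first process, and at bias $\epsilon$ the second. This proves the claim about states. Including the action adds at most $\mathrm{TV}(p,p')\le\epsilon\le\alpha(S,m,\epsilon)$.

If $t\epsilon>1/2$, then (9) follows from the first inequality in (8). Otherwise the log-odds of the coins with biases $\pm t\epsilon$ differ by at most $5t\epsilon$. Regard tosses as actions, split this difference into $\lceil5t\rceil$ equal parts, and apply the first claim to each. ∎

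The next lemma expresses the optimality of likelihood-ratio quantizers (cf. [20]).

**Lemma 2.** *For $0<\epsilon<1$, the maximum defining $\alpha(S,m,\epsilon)$ is attained by a deterministic automaton with ordered states whose transitions are non-decreasing in the state and in the toss, and whose accepting states form an upper set. In particular, its acceptance probability is non-decreasing in the bias.*

**Proof.** For a finite-valued random variable $Z$, let $\varphi_Z(t)$ be the largest power at bias $\epsilon$ of a randomized test based on $Z$ that has size $t$ at bias $-\epsilon$. This function is concave and piecewise linear, with at most as many pieces as $Z$ has values. By Blackwell's theorem [5], $\varphi_{Z'}\ge\varphi_Z$ if and only if a single Markov kernel maps the two distributions of $Z'$ to those of $Z$. We then say that $Z'$ dominates $Z$.

Let $s_0,\dots,s_m$ be the states of an optimal automaton. We construct ordered states $\tilde s_i$ that dominate $s_i$ and have non-decreasing likelihood ratio, starting from a constant $\tilde s_0$. Values of probability zero are discarded.

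Given $\tilde s_{i-1}$, the pair formed by $\tilde s_{i-1}$ and the $i$th toss dominates $s_i$. Order the pairs by likelihood ratio, breaking ties lexicographically. This order extends the coordinatewise order. Assign to the pairs consecutive subintervals of $[0,1]$ whose lengths are their probabilities at bias $-\epsilon$. Let $U$ be the point at relative position $V_i$ in the interval of the observed pair, where $V_i$ is an independent uniform variable.

The tests $\{U>1-t\}$ are most powerful among those based on the pair. Cut $[0,1]$ at the points $1-t$, where $t$ runs over the breakpoints of $\varphi_{s_i}$, and let $\tilde s_i$ be the piece containing $U$. There are at most $S$ pieces, and their likelihood ratio is non-decreasing. We have $\varphi_{\tilde s_i}\ge\varphi_{s_i}$ at the breakpoints, and hence everywhere by concavity.

The best acceptance set for $\tilde s_m$ is an upper set, and its advantage is at least $\alpha(S,m,\epsilon)$. For fixed $V_1,\dots,V_m$ the transitions are deterministic and non-decreasing. It remains to fix these variables in the best way. ∎

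### Proof of Theorem 2

Inequalities (2) and (3) are trivial if $\epsilon=0$ or $\epsilon>1/2$. Otherwise take the automaton of Lemma 2, and let $A(\theta)$ be its acceptance probability when heads has probability $\theta$. We bound $|A'(\theta)|$ for $\theta\in[1/4,3/4]$ and integrate over an interval of length $\epsilon$.

**Proof of (2).** This is the collision argument of [8, 19]. The *influence* of a toss is the probability that changing it changes the output. Differentiating with respect to each toss separately shows that $|A'(\theta)|$ is at most the sum of the influences.

Consider deterministic automata that read at most $m$ tosses and have at most $k$ ordered states before each toss. We require their transitions to be non-decreasing in the state, except for the last one, which produces the output. Let $I_k$ be their largest total influence. Clearly $I_1\le1$.

Let $k\ge2$, and pad each set of states to size $k$ with copies of its top state. A non-decreasing map of $\{1,\dots,k\}$ into itself is either the identity or not injective. Delete the non-final tosses for which both maps are the identity. Every remaining non-final toss merges two states with probability at least $1/4$.

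Put $b:=\lceil7\ln m\rceil+1$. Leave the tosses in one residue class modulo $b$ free, and fix the others at random. Except with probability at most $m(3/4)^{b-1}\le1/m$, a merge occurs between every two consecutive free tosses. In that case at most $k-1$ states are possible before each free toss, so the free tosses have total influence at most $I_{k-1}$. In the exceptional case their total influence is at most $m$. Summing over the residue classes gives $I_k\le b(I_{k-1}+1)$. Thus $I_S\le(2b)^{S-1}$, which proves (2).

**Proof of (3).** Let $M_i$ be the conditional probability of acceptance given the state after $i$ tosses. This is a martingale in $[0,1]$. Let $\pi_{i,s}$ be the probability of state $s$ before toss $i$, and let $v_{i,s}$ be the conditional expectation of $|M_i-M_{i-1}|$ given that state. The two possible values of $M_i$ then differ by $v_{i,s}/(2\theta(1-\theta))$. Differentiating toss by toss gives
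$$
|A'(\theta)|\le\tfrac83\sum_{i,s}\pi_{i,s}v_{i,s}.
$$

Orthogonality of the increments gives $\sum\pi_{i,s}v_{i,s}^2\le1/4$. Since $\sum\pi_{i,s}=m$, the Cauchy–Schwarz inequality yields $\sum\pi_{i,s}v_{i,s}\le\sqrt m/2$.

Now run an independent copy of the automaton, with martingale $M'$. The process $|M_i-M_i'|$ is a submartingale. When both copies are in state $s$ before toss $i$, its conditional expected increment is at least $v_{i,s}$, by Jensen's inequality. Therefore
$$
\sum\pi_{i,s}^2v_{i,s}\le\mathbb E|M_m-M_m'|\le1/2 .
$$
There are at most $Sm$ terms, so Hölder's inequality gives
$$
\sum\pi v=\sum(\pi v^2)^{1/3}(\pi^2v)^{1/3}\le\Bigl(\frac14\cdot\frac12\cdot Sm\Bigr)^{1/3}=\frac{(Sm)^{1/3}}2 .
$$
This proves (3).

**Proof of (4).** We may assume $0<\epsilon\le1$. Use a coin of bias $\beta>0$ to drive a walk $Z$ with steps $\pm1$, starting from 0. Stop at the time $\tau$ when it reaches $\pm w$ or has made $w^2$ steps, whichever comes first. Then output heads with probability $(1+Z_\tau/w)/2$.

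Optional stopping gives $\mathbb EZ_\tau=\beta\,\mathbb E\tau$ and $\mathbb EZ_\tau^2\le(1+2\beta w)\mathbb E\tau$. Since $Z_\tau^2+\tau\ge w^2$, we get $\mathbb E\tau\ge w^2/(2+2\beta w)$. The output is thus a coin whose bias $\beta'$ satisfies
$$
\frac1{\beta'}\le2+\frac2{w\beta}.\tag{10}
$$
By symmetry, input bias $-\beta$ gives output bias $-\beta'$.

Start with such a walk with $u$ in place of $w$, reading the original coin. It uses $2u+1$ states and $u^2$ tosses. Then, $r$ times, use the automaton built so far as the coin of a new walk with parameter $w$.

As in [7], we arrange the recursion so that the numbers of states add. Before a given step, an unabsorbed walker can occupy at most $w$ interior positions, all of the same parity. Give each of these positions its own time slot. A walker at that position runs the inner automaton during the slot and then moves, while a walker anywhere else waits. A move changes parity, so nobody moves twice in one step. The position need not be stored during the inner run, because the time determines it.

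Each level therefore adds at most $2w+1$ states and multiplies the number of tosses by at most $w^3$. By (10) and $w\ge4$, the final bias $\beta_r$ satisfies
$$
\frac1{\beta_r}\le4+\Bigl(\frac2w\Bigr)^r\Bigl(2+\frac2{u\epsilon}\Bigr)\le6+\frac{2}{\epsilon u(w/2)^r}.
$$
Accepting when the output is heads gives advantage $\beta_r$, which proves (4). ∎

## 6 Proof of Theorem 1

### Scorers

A *scorer* is a procedure that produces the scores for round $n$ from the data of rounds $1,\dots,n$. The following construction is that of [3, 18].

**Lemma 3.** *Let $1\le d\le N$ and $\eta:=\epsilon_d+N^{-2}$. There is a set $\mathcal C_d$ of at most $e^{C(d-1)L}$ scorers with the following property. For every data sequence and every $f\in\mathcal F$, one of them reproduces all the scores of $f$ to within $2\eta$.*

**Proof.** Define the dimension of a subclass to be the largest depth of a tree that it $\eta$-shatters, and $-1$ for the empty class. The dimension of $\mathcal F$ is at most $d-1$. Partition $[-B,B]$ into consecutive cells of length $\eta$, the last possibly shorter.

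Process the at most $NSK$ data one at a time, maintaining a subclass that is initially $\mathcal F$. Given a datum $x$, split the subclass according to the cell containing the value at $x$. The *default* cell is the first one whose part has the largest dimension.

If $f(x)$ lies in the default cell or an adjacent one, output the midpoint of the default cell and keep the subclass. Otherwise make a *correction*: output the midpoint of the cell of $f(x)$ and pass to the corresponding part. That part has smaller dimension than the subclass. Indeed, if it did not, shattered trees for it and for the default part could be joined under a root at $x$.

Since $f$ is never removed, there are at most $d-1$ corrections. The outputs are determined by the data seen so far and by the list of positions and cells of the corrections. Each list thus defines a scorer, and there are at most $(1+NSK(2BN^2+1))^{d-1}$ lists. ∎

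### Proof: Part I

Here we prove the lower bound. Let $K=2$. The terms of (1) with $d>N/2$ are at most $\sqrt3$ times the term with $d=\lfloor N/2\rfloor$. So fix $d\le N/2$ with $\epsilon_d>0$, and put
$$
m:=\lfloor N/(2d)\rfloor,\qquad\beta:=e^{-B}\epsilon_d/16,\qquad\alpha:=\alpha(S,m,\beta).
$$
Take the automaton of Lemma 2 for these parameters. For some number $p$, it accepts with probability at most $p-\alpha/2$ at all biases $\le-\beta$, and at least $p+\alpha/2$ at all biases $\ge\beta$.

Reality descends an $(\epsilon_d/2)$-shattered tree of depth $d$. She spends $2m$ rounds at each vertex $(x,t)$ and then returns everybody to state 1, which serves as the automaton's initial state. Any rounds left at the end have zero losses.

In the first $m$ rounds at the vertex, all data equal $x$ and all losses are zero. Let $\sigma$ be the logistic function, and let $q$ be the midpoint between $\sigma(t)$ and $\sigma(t+\epsilon_d/2)$. These two numbers differ by at least $2\beta$, because $\sigma'\ge e^{-B}/4$ on $[-B,B]$. The transitions turn action $a$ into heads with probability $(1+a-q)/2$ and feed the result to the automaton. A rule $f$ thereby supplies a coin of bias $\sigma(f(x))-q$. This bias is at most $-\beta$ for rules on the left branch and at least $\beta$ for rules on the right branch.

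In the next $m$ rounds the transitions leave the state unchanged, and
$$
\lambda_n(s,a):=\tfrac12+y_n\bigl(\mathbf 1\{s\text{ accepts}\}-\tfrac12\bigr),\tag{11}
$$
where the $y_n$ are independent random signs. Let $Y$ be their sum. Reality turns left if $Y>0$ and right otherwise.

Every strategy has expected loss at least $m/2$ at this vertex. The rule belonging to the leaf that is eventually reached loses at most
$$
m/2+Y(p-1/2)-\alpha|Y|/2 .
$$
We have $\mathbb EY=0$ and, by Khinchin's inequality, $\mathbb E|Y|\ge\sqrt{m/2}$. Hence
$$
R\ge d\alpha\sqrt{m/8}\ge\alpha\sqrt{Nd/32}.
$$
Finally, $\lceil N/d\rceil\le4m$, so (8) and (9) give $\alpha\ge c\,e^{-B}\alpha(S,\lceil N/d\rceil,\epsilon_d)$. ∎

### Proof: Part II

Here we prove the upper bound.

**Plans.** A *plan* specifies a distribution $z_n$ on state–action pairs as a function of Reality's moves up to and including the data of round $n$. Write $\bar z_n$ for its state marginal, and $z_nQ_n$ for the resulting distribution of the next state. We require $\bar z_1$ to be concentrated at state 1.

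Decision Maker can follow any plan. At each round he uses a maximal coupling to pass from $z_{n-1}Q_{n-1}$ to $\bar z_n$, and then draws his action from $z_n$ conditioned on his state. His expected loss is
$$
\sum_{n=1}^N\langle\lambda_n,z_n\rangle+\Delta\sum_{n=1}^{N-1}\mathrm{TV}(z_nQ_n,\bar z_{n+1}).\tag{12}
$$

A *scenario* consists of a rule $f$ and all of Reality's moves. The plans form a convex set that is compact in the product topology. For each scenario the regret is a continuous convex function of the plan.

It therefore suffices to find, for each finitely supported distribution on scenarios, a plan with the required average regret. The minimax theorem [12] then gives one plan that works for any given finite set of scenarios, and compactness gives one that works for all of them.

**Known probabilities.** Fix such a distribution. Let $\mathcal H_n$ be generated by Reality's moves up to and including the data of round $n$, and $\mathcal H_{N+1}$ by all her moves. Let $z_n^f$ be the state–action distribution of the scenario's rule at round $n$. Use the plan $z_n:=\mathbb E(z_n^f\mid\mathcal H_n)$, and put $z_n^+:=\mathbb E(z_n^f\mid\mathcal H_{n+1})$.

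Since $\lambda_n$ and $Q_n$ are $\mathcal H_{n+1}$-measurable, we have $\mathbb E\langle\lambda_n,z_n^f\rangle=\mathbb E\langle\lambda_n,z_n^+\rangle$ and $\bar z_{n+1}=z_n^+Q_n$. By (12), the average regret is at most $(1+\Delta)\sum_n\mathbb E\,\mathrm{TV}(z_n,z_n^+)$.

Let $\zeta_n$ be the indicator vector of the pairs on which $z_n^+>z_n$, and put $\xi_n:=\zeta_n-\mathbb E(\zeta_n\mid\mathcal H_n)$. The $\xi_n$ are martingale differences with $\|\xi_n\|_\infty\le1$, and
$$
\mathbb E\,\mathrm{TV}(z_n,z_n^+)=\mathbb E\langle\zeta_n,z_n^+-z_n\rangle=\mathbb E\langle\xi_n,z_n^f\rangle .
$$
It remains to show that
$$
\mathbb E\sum_n\langle\xi_n,z_n^f\rangle\le C(G+1)\sqrt L\,\ln N.\tag{13}
$$

**The chain.** Let $J:=\lceil\log_2N\rceil$. For $j=0,\dots,J$, divide the rounds into $d_j:=\lceil N/2^j\rceil$ consecutive *blocks of level $j$*, each of length $2^j$ except perhaps the last. Put $\alpha_j:=\alpha(S,2^j,\epsilon_{d_j})$. Since $2^j\le2N/d_j$, (8) gives
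$$
\alpha_j\sqrt{Nd_j}\le2G.\tag{14}
$$
Let $g_j\in\mathcal C_{d_j}$ be a scorer that approximates $f$ as in Lemma 3. It depends on the whole scenario.

For a scorer $g$, a block $I$, a state $s$, and $n\in I$, let $Z_n(g,I,s)$ be the state–action distribution at round $n$ of a process that begins $I$ in state $s$ and uses $g$. For fixed $g,I,s$ it is $\mathcal H_n$-measurable. Let $\mu_I$ be the state distribution of $f$ at the beginning of $I$, and define
$$
z_n^{(j)}:=\sum_s\mu_I(s)Z_n(g_j,I,s),
$$
where $I$ is the block of level $j$ containing $n$.

At level $J$ there is one block, one scorer, and a fixed initial state. Hence $\mathbb E\sum_n\langle\xi_n,z_n^{(J)}\rangle=0$. At level 0, Lemma 1 gives $\|z_n^f-z_n^{(0)}\|_1\le C(\alpha_0+1/N)$. By (14), replacing $z_n^f$ with $z_n^{(0)}$ changes the left-hand side of (13) by at most $C(G+1)$.

**One link.** Fix $j<J$ and put $\delta:=\alpha_{j+1}+1/N$. For $n$ in a block $I$ of level $j$, the Markov property gives
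$$
z_n^{(j+1)}=\sum_s\mu_I'(s)Z_n(g_{j+1},I,s).
$$
Here $\mu_I'$ is obtained by running $g_{j+1}$ from the true state distribution at the beginning of the enclosing block of level $j+1$.

Both $g_j$ and $g_{j+1}$ are within $2\epsilon_{d_{j+1}}+2N^{-2}$ of the scores of $f$. Interpolate between the scores in steps of size at most $\epsilon_{d_{j+1}}$ or at most $N^{-2}$. Applying Lemma 1 and (8) to each step, we obtain
$$
\|\mu_I-\mu_I'\|_1\le4\delta,\qquad\|Z_n(g_j,I,s)-Z_n(g_{j+1},I,s)\|_1\le16\delta .
$$
Consequently, with $I$ ranging over the blocks of level $j$,
$$
\begin{aligned}
\sum_n\langle\xi_n,z_n^{(j)}-z_n^{(j+1)}\rangle
\le{}&\sum_I\max_s\sum_{n\in I}\bigl\langle\xi_n,Z_n(g_j,I,s)-Z_n(g_{j+1},I,s)\bigr\rangle\\
&+4\delta\sum_I\max_s\Bigl|\sum_{n\in I}\bigl\langle\xi_n,Z_n(g_{j+1},I,s)\bigr\rangle\Bigr| .
\end{aligned}
$$

Now fix the two scorers, and fix one state and one sign for each block. There are at most $e^{Cd_jL}$ ways to do so. For each choice, both terms on the right become martingales in $n$. In the first term, replace a difference $Z_n-Z_n$ by zero whenever its $\ell_1$ norm exceeds $16\delta$. This modification is predictable and has no effect for the actual scorers. All increments are then bounded by $16\delta$.

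The expected maximum of $M$ martingales that start at 0 and have $N$ increments bounded by $b$ is at most $b\sqrt{2N\ln M}$. Therefore
$$
\mathbb E\sum_n\langle\xi_n,z_n^{(j)}-z_n^{(j+1)}\rangle\le C\delta\sqrt{Nd_jL}\le C(G+1)\sqrt L,
$$
where we used $d_j\le2d_{j+1}$ and (14). Summing over $j$ proves (13), and with it Theorem 1. ∎

### Proof: Part III

We now adapt the argument to the two other settings.

**Proof of Theorem 3.** For the lower bound, let Reality spend $\lfloor T/d\rfloor$ episodes at each vertex of the tree in Part I. In each episode she runs the automaton for $m=\lfloor H/2\rfloor$ rounds. She then freezes the state and uses (11) with a single random sign for the rest of the episode. She chooses the branch by the sum of these signs.

Decision Maker's state is frozen before he sees the sign, so he loses $1/2$ on average in each frozen round. The calculation of Part I gives regret at least
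$$
d\,(H/2)\,\alpha(S,m,\beta)\sqrt{\lfloor T/d\rfloor/8}.
$$
As $H\le3m$, the lower bound follows from (8) and (9).

For the upper bound we use a tree of exponential-weights algorithms, as in [10]. Redefine $J:=\lceil\log_2T\rceil$ and $d_j:=\min\{2^j,T\}$. Put
$$
\eta_j:=\epsilon_{d_j}+N^{-2},\qquad\delta_j:=\alpha(S,H,\epsilon_{d_j})+1/N .
$$
The vertices at depth $j$ are the tuples $(g_0,\dots,g_j)$ with $g_i\in\mathcal C_{d_i}$. There is one root, since $|\mathcal C_1|=1$.

For each datum, associate intervals with the vertices as follows. The root gets $[g_0-2\eta_0,g_0+2\eta_0]$. A vertex at depth $j$ gets the intersection of its parent's interval with $[g_j-2\eta_j,g_j+2\eta_j]$, or the left endpoint of its parent's interval if this intersection is empty. A leaf uses the midpoint of its interval as its score.

By Lemma 1, the expected losses over one episode of any two leaves below a vertex at depth $j$ differ by at most $CH\delta_j$. By Lemma 3, some leaf has cumulative loss at most $\mathrm{Loss}(f)+CTH\delta_J$.

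Each internal vertex runs exponential weights over its children, updated after each episode with their expected losses. At the start of an episode Decision Maker samples a leaf from the top down and follows it throughout the episode. With $M$ experts whose losses in each trial differ by at most $b$, exponential weights has regret at most $b\sqrt{(T\ln M)/2}$. Summing along the path to the good leaf bounds the regret by
$$
CTH\delta_J+C\sum_{j<J}H\delta_j\sqrt{Td_{j+1}L}\le C(G_{\rm ep}+1)\sqrt L\,\ln N ,
$$
since $d_J=T$ and $d_{j+1}\le2d_j$. ∎

**Proof of Proposition 1.** If two sets of action probabilities differ by at most $\epsilon$, the two processes can be coupled to agree for $m$ rounds with probability at least $1-m\epsilon$. So Part II applies with $\min\{1,m\epsilon\}$ in place of $\alpha(S,m,\epsilon)$, and with Lemma 3 used for the probabilities on $[0,1]$. Since $\epsilon_d\le2/\sqrt d$, the quantity replacing $G$ is at most
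$$
C\max_d\min\{\sqrt{Nd},\,N^{3/2}/d\}\le CN^{5/6}.
$$

For the lower bound take $d=\lceil N^{2/3}/4\rceil$ and $m=\lfloor N/(2d)\rfloor$. As rules take the sums of arbitrary subsets of the $d$ tents in (7). Repeat Part I, using the centre of the $i$th tent as the datum at depth $i$. Use the two-state automaton that accepts if action 1 has occurred. It accepts with probability 0 when the tent is absent. When the tent is present it accepts with probability $1-(1-h)^m\ge c$, because $mh\ge c$. Hence $R\ge c\sqrt{Nd}\ge cN^{5/6}$. ∎

## 7 The algorithm

The strategy of Theorem 1 was obtained non-constructively. When there are many states, defensive forecasting gives an explicit optimal strategy, which needs no bound on the norm.

Let $\mathbf X=\mathbb R$ and $K=2$. We use Corollary 3 of [21]. It provides a deterministic forecaster that maps $x_1,a_1,\dots,x_n$ to a strictly positive distribution $\gamma_n$ on $\{0,1\}$. For all sequences and all $f\in\mathcal W$, this forecaster satisfies
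$$
\prod_{n=1}^N\gamma_n(a_n)\ge e^{-0.7(\|f\|+1)\sqrt N}\prod_{n=1}^N\frac{e^{a_nf(x_n)}}{1+e^{f(x_n)}}.\tag{15}
$$
We run a copy of it along every possible trajectory, letting it forecast the *actions*. The trajectories are then combined by exponential weights, in the manner of [6].

> **Parameter:** $\eta:=N^{-1/4}$.
>
> FOR $n=1,\dots,N$:
> - Read the data of round $n$.
> - For each path $(s_1,a_1,\dots,s_n,a_n)$ with $s_1=1$, compute the forecasts $\gamma_i$ from the data $x_i(s_i,1)$ and the actions $a_i$ on that path.
> - Give the path the weight $\prod_{i\le n}\gamma_i(a_i)\prod_{i<n}e^{-\eta\lambda_i(s_i,a_i)}Q_i(s_{i+1}\mid s_i,a_i)$.
> - Let $z_n$ be the distribution of $(s_n,a_n)$ under the normalized weights, and follow this plan as in §6.
> - Read $\lambda_n$ and $Q_n$.
>
> END FOR.

**Proposition 2.** *For every $S$ and every $f\in\mathcal W$, the expected loss of this strategy is at most*
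$$
\mathrm{Loss}(f)+(0.7\|f\|+\Delta+1)N^{3/4}.
$$

**Proof.** Let $\Omega_n$ be the total weight at round $n$. Then $\Omega_1=1$ and $\Omega_{n+1}=\Omega_n\langle e^{-\eta\lambda_n},z_n\rangle$, and we use this formula to define $\Omega_{N+1}$. Hoeffding's lemma gives
$$
\ln\Omega_{N+1}\le-\eta\sum_n\langle\lambda_n,z_n\rangle+\eta^2N/8 .
$$
Applying (15) to each path, and then Jensen's inequality, gives
$$
\ln\Omega_{N+1}\ge-0.7(\|f\|+1)\sqrt N-\eta\,\mathrm{Loss}(f).
$$
Together these bound the first sum in (12) by $\mathrm{Loss}(f)+(0.7\|f\|+0.825)N^{3/4}$.

For the second sum, note that $\bar z_{n+1}=z_n'Q_n$, where $z_n'$ is proportional to $z_ne^{-\eta\lambda_n}$. Since $z_n'\ge e^{-\eta}z_n$, we have $\mathrm{TV}(z_n,z_n')\le\eta$. The jumps therefore cost at most $\Delta\eta N=\Delta N^{3/4}$. ∎

## 8 Directions of further research

### The critical window

Theorem 1 holds for all $S$, but Theorem 2 does not determine the exponent when $S$ lies between $\ln N/\ln\ln N$ and $\ln N$ in order of magnitude. We expect the exponent in Corollary 1 to remain $1/2$ for all $S=o(\ln N)$. Settling this is a question about coins alone.

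### Computation

None of our strategies is computationally efficient in general, and the one in §7 maintains exponentially many paths. It would be useful to know for which classes and task systems the optimal rates can be reached in polynomial time.

### Particular systems

Our lower bounds let Reality choose the transitions. A fixed system, such as a cache, can imitate only some automata. One may ask whether its minimax regret is described by (1) with $\alpha$ restricted to those automata, and what the correct dependence on $\Delta$ is.
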